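# MULTIPLICATIVE UPDATES ARE SLOW ON WORST-CASE RESTRICTED ISOMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MUSE algorithm of Jafarpour, Schapire and Cevher approximates the Dantzig Selector with error $O(\sqrt{\ln n/T})$ after $T$ rounds, yet it converges like $1/T$ in their experiments. We show that, in the worst case over restricted isometries, the theory has the right exponent. Our examples are noiseless. They have unit-norm columns, an arbitrarily small isometry constant and $O(T\ln n)$ rows, and they exist whenever $\mathrm{poly}(T)\le n\le e^{T/4}$. With the prescribed step size and any tie-breaking, both the measurement error and the squared signal error can be $\Omega(\sqrt{\ln n/T})$. For *every* fixed step size and every $\epsilon>0$, the measurement error can be $\Omega((\ln n/T)^{1/2+\epsilon})$, provided the tie in the first round goes to a prescribed column. The main construction amplifies the rounding errors of the algorithm until they keep it away from part of the true support.

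***Index Terms*—** Compressed Sensing, Dantzig Selector, Multiplicative Weights, Lower Bounds.

## 1. INTRODUCTION

Let $B$ be an $m\times n$ matrix with unit-norm columns, and let $\alpha^*$ be a $k$-sparse vector with $\|\alpha^*\|_1=1$. The Multiplicative Update Selector and Estimator (MUSE) [1] treats the Dantzig Selector [2] as a zero-sum game. One player runs multiplicative weights with step size $\eta$. The other replies with a best signed column, and $\hat\alpha$ is the average of $T$ replies. Without noise, Theorems 4.2 and 5.1 of [1] bound both

$$\mathrm{err}_T\doteq\|B^\top B(\hat\alpha-\alpha^*)\|_\infty\quad\text{and}\quad\|\hat\alpha-\alpha^*\|_2^2$$

by $O(\sqrt{\ln n/T})$. The second bound uses the restricted isometry property (RIP) of order $k+T$. Experiments on random matrices suggest the rate $1/T$, and [1] asks for this gap to be closed.

In this paper, we close the gap for the class of RIP matrices. We first show that both bounds are tight up to constants for the step size of [1]. We then show that retuning does not improve the exponent of $\mathrm{err}_T$. The regret analysis of [3] gives

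$$\mathrm{err}_T=O\left(\frac{\ln n}{\eta T}+\eta\right).\tag{1}$$

For $\eta\le1$ and large $n$, we construct noiseless RIP instances that attain the first term, up to the trivial cap of order one. Given a prescribed first move, other instances attain $\eta^{1+\epsilon}$.

The closest lower bounds that we know are those of Klein and Young [4] and Mirrokni et al. [5]. They use games with no good sparse strategy, so they do not apply when an exact sparse solution exists. Slow trajectories are also known for multiplicative weights in self-play [6] and for fictitious play [7, 8]; these are different dynamics. For arbitrary deterministic algorithms that use matrix-vector products, the optimal rate in general games is $T^{-3/2}$ up to logarithms [9, 10]. Our bounds therefore have to follow the trajectory of the MUSE. They concern this algorithm only, since hard thresholding converges linearly under a small isometry constant [11].

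Three ideas are borrowed. Replicated experts are known to slow multiplicative weights [12]. Lemma 5.2 is a perceptron argument [13]. The amplifier of Section 4 imitates the charge pumps and envelope detectors of electronics.

## 2. PRELIMINARIES

An *instance* is a pair $(B,\alpha^*)$ as above. It is $(S,\delta)$-RIP if $\big|\|Bx\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for every $S$-sparse $x$. The MUSE receives $\Phi=B^\top B$ and $f=\Phi\alpha^*$, and plays signed basis vectors $\alpha^1,\alpha^2,\dots$. At time $t$, define the *deficit*, *residual* and *score* by

$$g=t\alpha^*-\sum_{i\le t}\alpha^i,\qquad R=\Phi g,\qquad c=\Phi\sinh(\beta R).$$

Here $\sinh$ acts entrywise, and $\beta=\eta/(2+2\|f\|_\infty)\in[\eta/4,\eta/2]$. Thus $\mathrm{err}_t=\|R\|_\infty/t$.

The weights on the two signed copies of row $i$ are proportional to $e^{\mp\beta R_i}$. Hence **at time $t$ the MUSE plays a column of largest absolute score, with the sign of that score**. At time $0$ all columns tie.

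Our matrices have orthonormal *core* columns $e_j$, $j\in J$, and groups of *probes*. A group of size $N$ with vector $a\in\mathbb R^J$ consists of the columns

$$\big(a,\sqrt{1-\|a\|_2^2}\;u_i\big),\qquad i=1,\dots,N.$$

The $u_i$ are the columns of a matrix $U$ that occupies rows of its own. There are two kinds of group.

- In a *loaded* group, $U=I$. Each probe has coefficient $\gamma/(1-\|a\|_2^2)$ in $\alpha^*$, for a parameter $\gamma>0$.
- In an *unloaded* group, the coefficients are zero. The matrix $U$ is a sign matrix with unit columns and $\lceil C_\delta S\ln n\rceil$ rows. It is $(S,\delta/8)$-RIP, and $\|U\mathbf 1\|_2\le2\sqrt N$.

For an unloaded group with $N\ge C_\delta S$, we also require, with $\zeta_0=\delta/(8\sqrt S)$,

$$|\langle u_i,u_j\rangle|\le\zeta_0/10\quad(i\ne j),\qquad\|U\|\le\zeta_0\sqrt N/400.\tag{2}$$

A random sign matrix has all these properties with positive probability when $C_\delta$ is large. This follows from the usual RIP, Hoeffding and operator-norm estimates [14], and from Markov's inequality for $\|U\mathbf 1\|_2^2$.

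**Lemma 2.1.** *If the vectors of any set of at most $S$ probes satisfy $\sum\|a\|_2^2\le\delta^2/64$, then $B$ is $(S,\delta)$-RIP.*

*Suppose that only core columns have been played, and let $x$ be the core part of $Bg$. Then a probe has residual $R_a=\langle a,x\rangle+\gamma t$ if loaded, and $R_a=\langle a,x\rangle$ if unloaded. The core scores are*

$$c_J=\sinh(\beta x)+\sum_{\text{groups}}N\sinh(\beta R_a)\,a.\tag{3}$$

*The absolute score of a probe is at most $\|a\|_1\|c_J\|_\infty$ plus a private term. This term is $|\sinh\beta R_a|$ for a loaded probe and $2\sqrt N|\sinh\beta R_a|$ for an unloaded one.*

*Proof.* Replacing every $a$ by $0$ gives an $(S,\delta/8)$-RIP matrix, and moves the image of an $S$-sparse unit vector by at most $\delta/6$. So the image under $B$ has norm within $\delta/3$ of one. The other claims follow by taking inner products of columns with $Bg$ and with $B\sinh(\beta R)$. □

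## 3. SMALL STEP SIZES

The MUSE has no zero move. We exploit this by making it oscillate on one heavily probed column.

**Theorem 3.1.** *Let $\delta\in(0,1)$, $\eta\in(0,1]$ and $n\ge C(ST)^2$, where $C$ depends only on $\delta$. Put $L=\min\{1,\ln n/(\eta T)\}$. There is an $(S,\delta)$-RIP instance with $k\le T+2$ and $m=O_\delta(T+S\ln n)$ on which, for every tie-breaking,*

$$\mathrm{err}_T\ge\tfrac29L,\qquad\|\hat\alpha-\alpha^*\|_2^2\ge\tfrac2{27}L.$$

*Proof.* Let $p=1+\lceil\eta T/\ln n\rceil$. The core is $e_0,\dots,e_p$, with coefficient $1/3$ on $e_0$ and $2/(3p)$ on each of the others. Add one unloaded group of size $N=n-p-1$ with vector $\zeta_0e_0$. Lemma 2.1 gives the RIP.

Suppose that at most one move has been made off $e_0$, and that $1/3\le|g_0|\le4/3$. We claim that the next move is $\mathrm{sign}(g_0)e_0$. We treat $g_0>0$; the other case is symmetric.

The $e_0$-coordinate of $Bg$ lies in $[1/5,3/2]$. By (2), each unplayed probe has residual in $[\zeta_0/10,2\zeta_0]$. A played probe has residual in $[-2,2]$. Let $P$ be the restriction of $\sinh(\beta R)$ to the probes. Then

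$$c_0\ge\zeta_0\sum_iP_i\ge\beta\zeta_0^2N/20,\qquad\|P\|_2\le8\beta\zeta_0\sqrt N.$$

A probe has absolute score at most $\zeta_0c_0+\|U\|\|P\|_2\le(\zeta_0+0.4)c_0<c_0$. Another core column has absolute score at most

$$\sinh\big(\beta(1+T/p)\big)\le4\beta T\sqrt n<c_0.$$

This proves the claim.

If the first move is off $e_0$, then $g_0$ cycles through $1/3,-1/3,1$. Otherwise $g_0$ takes the values $-2/3,2/3,0$ or $4/3,2/3,0$. At time $3$ only $e_1,\dots,e_p$ have nonzero scores. One of them is played, and $g_0$ enters the same cycle.

So at least $p-1$ of $e_1,\dots,e_p$ are never played. Therefore $\mathrm{err}_T\ge2/(3p)$ and $\|\hat\alpha-\alpha^*\|_2^2\ge2/(9p)$. Finally, $1/p\ge L/3$. □

## 4. LARGER STEP SIZES

The trap above fails once the neglected deficits are much larger than $\ln n/\eta$. Our main theorem gives a trap with no such limit. From now on the first move is assumed to be the first column with positive sign. Any other prescribed first move reduces to this by permuting and negating columns. Later ties may be broken arbitrarily.

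**Theorem 4.1.** *For $\delta,\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\eta>0$, $\bar\eta=\min\{\eta,1\}$ and $n\ge CST\bar\eta^{-C}$. There is an $(S,\delta)$-RIP instance with $k\le C\bar\eta^{-\epsilon}$ and $m\le C(\bar\eta^{-\epsilon}+S\ln n)$ on which, with the prescribed first move,*

$$\mathrm{err}_t\ge c\,\bar\eta^{1+\epsilon}\qquad\text{for all }1\le t\le T.$$

We will arrange that loaded probes are never played, which forces $\mathrm{err}_t\ge\gamma$. An unloaded group with $a=0$ has zero scores, and we use one to pad the matrix to exactly $n$ columns.

### 4.1. Very large steps

Let $\zeta=\delta^2/2000$, $K=\lceil8/\zeta\rceil$ and $\eta\ge\eta_0\doteq4/\zeta$. Take one core column, placed first. Add a loaded group of size $2K$ with $a=\zeta$, and one of size $K$ with $a=-\zeta$. Choose the core coefficient so that $B\alpha^*$ has zero core part, and choose $\gamma$ so that $\|\alpha^*\|_1=1$. Then $\gamma$ depends only on $\delta$, and Lemma 2.1 gives the RIP.

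Put $y=\beta\gamma t$ and $z=\beta\zeta\ge1$. The first move gives $x=-1$. Since $\sinh(y-z)\le e^{-2z}\sinh(y+z)$, the core score at $x=-1$ is

$$-\sinh\beta+K\zeta\big(2\sinh(y-z)-\sinh(y+z)\big)\le-5\sinh(y+z).$$

At $x=0$ it is $K\zeta\sinh y\ge8\sinh y$. In both cases the core beats every probe. So $x$ alternates between $-1$ and $0$, and $\mathrm{err}_t\ge\gamma$.

### 4.2. The amplifier

Now let $\eta<\eta_0$. The signal uses the whole $\ell_1$ budget, so two cancelling moves are lost for good. We force such moves by making a deficit oscillate with amplitude about $1/\eta$. Rounding supplies oscillations of amplitude only one. Each stage of the amplifier adds two oscillations of nearby frequencies and rectifies their beat, producing a slower and larger oscillation.

**Parameters.** Fix an integer $s\ge10$. For an integer $q$, set

$$\Lambda=q^s,\quad\kappa=\Lambda^2,\quad h_\ell=(\Lambda/q)^\ell,\quad\tau_\ell=\Lambda^8(q\Lambda^2)^\ell,\quad h=h_{s+1},$$

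$$M_0=\frac{\kappa h}{100},\quad Z=\frac{\eta h}{\kappa},\quad K=\lceil Z^2\Lambda^{16}\rceil,\quad\zeta=\sqrt{\sigma/K},\quad\gamma=\frac{h}{\kappa\tau_sK^3},$$

$$W=\lceil(qe^Z)^{C_1}\rceil,\qquad t_1=\frac{\ln W}{\eta\gamma},\qquad\theta=\frac{M_0}{t_1}.$$

We choose $\sigma$ small, then $C_0$ (used in Section 5), $C_1$ and $q_0$ large, in this order. All four depend only on $s$ and $\delta$. Let $q$ be the least integer with $q\ge q_0$ and $Z\ge10^4/\sigma$. Implied constants do not depend on $q,\eta,S,T$, and $o(\cdot)$ refers to $q\to\infty$.

**Core.** Take a complete binary tree with leaves at height $0$ and root at height $s$. Give the root a parent $d$ at height $s+1$. Assign frequencies from the top down: $\omega_{\rm root}=1/\tau_s$, and the children $v',v''$ of a node $v$ at height $\ell\le s$ have

$$\omega_{v'}=1/\tau_{\ell-1},\qquad\omega_{v''}=\omega_{v'}+\omega_v.$$

Thus $1/\tau_\ell\le\omega_v\le1.5/\tau_\ell$.

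Each core column $j$ has a vector $a_j$ in an auxiliary space with orthonormal basis $z_0,z_*,\{o_v\},\{p_v\}$:

| Type | Vector | Copies | Total coefficient in $\alpha^*$ |
|---|---|---|---|
| starter (first column) | $z_*$ | $1$ | $\theta/T$ |
| sink | $\kappa(p_d+o_{\rm root}/q)$ | $1$ | $0$ |
| clock, for each leaf $v$ | $z_0+\Lambda o_v$ | $1$ | $\omega_v$ |
| pumps $v^\pm$, at height $1\le\ell\le s$ | $z_0+o_v/\Lambda\pm\big(p_v+(o_{v'}+o_{v''})/q\big)$ | $\kappa^2$ each | $\Lambda^2h_\ell/\tau_\ell$ each |
| idle | $z_0$ | $\kappa^2$ | the remaining $\ell_1$ mass |

Copies share their coefficient equally. Clocks, pumps and idle columns are called *working* columns.

**Probes.** For each auxiliary coordinate $i$, let $A_i=(a_{j,i}/\kappa)_{j\in J}$. Put $W_0=W^2$, $W_*=TW^2$, and $W_i=W$ otherwise.

- For every $i\ne*$, add two loaded groups of size $K$ with vectors $\pm\zeta A_i$.
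- For every $i$, add an unloaded group of size $2KSW_i$ with vector $\zeta A_i/\sqrt S$.

We have $\sum_i\|A_i\|_2^2=O(1)$ and $\|A_i\|_1=O(\kappa)$. So Lemma 2.1 gives the RIP for small $\sigma$.

Let $\xi$ be the signal mass outside the working columns. The definitions give

$$\theta\le\kappa^2Z\gamma\le K\gamma\le\xi=O(K\gamma)=O(K^{-2}),\qquad\theta\ge24\xi^2,$$

$$\tau_s\xi=o(h/\kappa),\qquad t_1\ge K^2\tau_s,\qquad W\xi\ge2qM_0.\tag{4}$$

## 5. ANALYSIS OF THE AMPLIFIER

Suppose that no probe has been played. The core parts of the loaded groups cancel, so $x=g_J$. Let $r=\sum_{j\in J}g_ja_j$, and define:

- the *reservoir* $M=r_0$, which is the total working deficit;
- $y_v$, the $p_v$-coordinate of $r$;
- the *charge* $Q_v$, equal to minus the clock deficit at a leaf, and to $-\Lambda^{-2}$ times the total deficit of $v^+$ and $v^-$ at an internal node;
- the *input* $X_v$, equal to $\Lambda/q$ times the sum of the charges of the children of $v$.

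The $o_v$-coordinate of $r$ is $-\Lambda Q_v+y_{\mathrm{parent}(v)}/q$.

As long as working columns are played positively, these quantities evolve as follows. In every round, $M$ loses $\xi$, a leaf charge loses $\omega_v$, and a charge at height $\ell\ge1$ loses $2h_\ell/\tau_\ell$. In addition:

- a clock move adds $1$ to its charge;
- a move on $v^\pm$ adds $\Lambda^{-2}$ to $Q_v$ and $\mp1$ to $y_v$;
- a sink move of sign $\pm$ adds $\mp\kappa$ to $y_d$;
- a sink or starter move adds $1$ to $M$.

Let $\chi=\cosh(\beta\gamma t)$ and $\psi(u)=\sinh(\lambda u)/\lambda$, where $\lambda=\beta\zeta/\kappa$. Define $\psi_1$ in the same way with $\lambda/\sqrt S$. We measure scores in units of $2\sigma\beta/\kappa^2$. Then (3) reads

$$c_j=\frac{\kappa^2\sinh(\beta g_j)}{2\sigma\beta}+\sum_ia_{j,i}\big(\chi\psi(r_i)+W_i\psi_1(r_i)\big),\tag{5}$$

with the $\chi$ term omitted for $i=*$. Put $w=\chi+W$, and

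$$\rho=\frac{\chi\psi(M)+W^2\psi_1(M)}{w},\qquad\tilde r_i=\frac{\chi\psi(r_i)+W\psi_1(r_i)}{w}\quad(i\ne0,*),$$

with $\tilde r_0=\tilde r_*=0$. Note that $\rho\ge M$ when $M\ge0$.

We prove the following invariant for $1\le t\le T$ by induction:

$$\begin{gathered}|Q_v|,|y_v|\le C_0h_\ell\ \text{ at height }\ell,\qquad0<M\le C_0M_0,\\ \rho\ge qM_0\ \text{ if }t\le t_1,\qquad M\ge M_0/6\ \text{ if }t>t_1.\end{gathered}\tag{I}$$

The four lemmas below assume (I) up to the present time and concern the moves made at those times. Lemmas 5.3 and 5.4 recover (I) at the next time, with constants independent of $C_0$. The first move, on the starter, gives the base case. We call a time *idle* if an idle column is played.

**Lemma 5.1.** *No probe is played, and working columns are played positively. Moreover:*

1. *A clock is played only if $Q_v\le1/q$. At idle times, $Q_v\ge-1/q$.*
2. *A pump $v^\pm$ is played only if $\pm(y_v-X_v)\ge Q_v-h_\ell/q$. At idle times, $|y_v-X_v|\le Q_v+h_\ell/q$.*
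3. *The sink is played with sign $\pm$ only if $\pm(y_d-X_d)\ge\rho/\kappa-h/q$. At idle times, $|y_d-X_d|\le\rho/\kappa+h/q$.*

*Proof.* We use induction on time. Copies of one type differ only in the first term of (5). So a copy of largest deficit is played, and their deficits stay within one of each other. The score of the starter has the sign of its deficit, so that deficit is $\theta t/T$ or $\theta t/T-1$.

By (I), each type with $\kappa^2$ copies has total deficit $O(\kappa h)$, and hence every core deficit is $O(h/\kappa)$. The first term of (5) therefore has absolute value at most $O(\kappa h)e^{O(Z)}\le W$. After division by $w$, and up to an additive error of one, a working column has score $\rho+\langle a_j,\tilde r\rangle$ and the sink has score $\langle a_j,\tilde r\rangle$.

Since $\lambda|r_i|=O(\Lambda^{-6})$, the derivatives of $\psi$ and $\psi_1$ are $1+O(\Lambda^{-12})$ on the relevant range. Substituting the coordinates of $r$ gives

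$$\langle a_j,\tilde r\rangle=\begin{cases}\Lambda^2\big(-Q_v+O(q^{-2})\big)&\text{for a clock},\\ \pm(y_v-X_v)-Q_v+O(h_\ell/q^2)&\text{for }v^\pm,\\ \kappa\big(y_d-X_d+O(h/q^2)\big)&\text{for the sink}.\end{cases}$$

The first two expressions are $o(\rho)$, so working scores are positive. Comparing each score with the idle score gives rules 1–3.

It remains to exclude the probes. Their vectors have $\ell_1$ norm $O(\zeta\kappa)=o(1)$. In our units, the private term of a loaded probe is at most

$$\frac{\chi\kappa^2}{\sigma\beta}\le\frac{400wM_0}{\sigma Z}\le\frac{w\rho}4.$$

The private term of an unloaded probe is $O(\kappa\sqrt{W_i}\,|r_i|)=o(W_i|r_i|)$. Also $W_i|r_i|\le2\|c_J\|_\infty$. For $i=0$ and $i=*$ this follows from the idle and starter scores. For other $i$ it follows from $|r_i|=O(qh)\le\rho$. So every probe loses to a core column. □

**Lemma 5.2.** *Any $\Lambda^7$ consecutive positive times include an idle time.*

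*Proof.* Suppose that $t_0$ is idle or zero, and is followed by $L=\Lambda^7$ non-idle times.

First consider the starter. At $t_0$ we have $TW^2\psi_1(\theta t_0/T)\le w\rho+W$. After two starter moves, $M\ge M(t_0)+1$, because $\xi L=o(1)$. Then $w\rho$ has grown by at least $W^2$, while $TW^2\psi_1(\theta t/T)$ has grown by at most $2\theta W^2L=o(W^2)$. No further positive starter move is possible. So there are at most three starter moves.

For each other move, let $b_t$ be its signed vector with the $z_0$-coordinate deleted. We claim that

$$\langle b_t,\tilde r(t)-\tilde r(t_0)\rangle\ge-O(1).\tag{6}$$

For clocks and pumps, compare with the idle score at both times. For the sink we also need $\rho(t_0)\le\rho(t)+O(1)$. Rule 3 gives $\rho(t)=O(M_0)$, so $t>t_1$ and $M(t)\ge M_0/6$. Now $M(t_0)\le M(t)+\xi L$ and $w(t)\le e^{\beta\gamma L}w(t_0)$. By (4),

$$\rho(t_0)\le\rho(t)\big(1+O(\xi L/M_0+\beta\gamma L)\big)\le\rho(t)+O(1).$$

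Next, $\tilde r(t)-\tilde r(t_0)$ differs from $-\sum_{t'<t}b_{t'}$ by a vector of norm $O(1)$. Indeed, the signal contributes $O(L\Lambda/\tau_0)=O(1)$. The nonlinearity contributes $O(\Lambda^{-12}\kappa L)$, and the change of $\chi/w$ contributes $O(\beta\gamma Lqh)$. Both of these are $o(1)$.

Since $\|b_t\|_2=O(\kappa)$, inequality (6) gives $\langle b_t,\sum_{t'<t}b_{t'}\rangle\le O(\kappa)$. Summing over $t$,

$$\Big\|\sum_tb_t\Big\|_2^2=O(\kappa^2L).$$

The sink is played with at most one sign, because its score divided by $w$ varies by only $O(\kappa^2L)=o(M_0)$. The $p_d$-coordinate of $\sum_tb_t$ therefore counts the sink moves. The $o_v$-coordinate, minus $1/q$ times the $p$-coordinate of the parent, is $\Lambda$ or $1/\Lambda$ times the number of moves at $v$. Hence $L-3=O(\Lambda\kappa\sqrt L)$. This gives $L=O(\Lambda^6)$, a contradiction. □

Write $|u|_{\mathbb Z}$ for the distance from $u$ to the nearest integer. Put $\nu_1=1$, and $\nu_\ell=1/2$ for $\ell\ge2$.

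**Lemma 5.3.** *At height $\ell$ we have $|Q_v|,|y_v|=O(h_\ell)$. If $1\le\ell\le s$, then after time $O(\tau_\ell)$,*

$$Q_v(t)=E_v(t)+O(h_\ell/q),\qquad E_v(t)\doteq h_\ell\big(\nu_\ell-|\omega_vt|_{\mathbb Z}\big).\tag{7}$$

*The implied constants depend only on $s$.*

*Proof.* **Bounds.** Rule 1 and Lemma 5.2 put each leaf charge in $[-2/q,1+1/q]$. Moving upward, suppose that $|X_v|=O(h_\ell)$. Rule 2 and Lemma 5.2 give $Q_v\ge-2h_\ell/q$. So $y_v$ decreases only when $y_v\ge X_v-3h_\ell/q$, and increases only when $y_v\le X_v+3h_\ell/q$. Thus $|y_v|=O(h_\ell)$. By rule 2, $Q_v$ then increases only while it is $O(h_\ell)$. Rule 3 bounds $y_d$ in the same way.

**Inputs.** We prove (7) by induction on $\ell$. Write $E=E_v$. We first find a constant $\bar X=O(h_\ell)$ and a number $e$ with $h_\ell/q\le e=O(h_\ell/q)$ such that, after time $O(\tau_{\ell-1})$:

- (a) $|X_v-\bar X|\le E+e$;
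- (b) each interval of length $2\tau_{\ell-1}$ contains, for each sign, an idle time with $\pm(X_v-\bar X)\ge E-e$.

By Lemma 5.2, such an interval contains an idle time at which $\omega_{v'}t$ is within $q^{-2}$ of any given phase modulo one. The phase difference $\omega_vt$ changes by $o(q^{-2})$ over the interval.

For $\ell=1$, take $\bar X=h_1$. The two leaf charges are congruent to $-\omega_{v'}t$ and $-\omega_{v''}t$ modulo one. They differ by at least $\phi=|\omega_vt|_{\mathbb Z}$, and their range then gives (a). For (b), choose an idle time at which their residues are within $1/q$ of $4/q$ and $4/q+\phi$, in some order. The charges equal these residues, so they sum to $\phi+O(1/q)$. The residues $1-4/q$ and $1-4/q-\phi$ give the other extreme.

For $\ell\ge2$, take $\bar X=h_\ell(2\nu_{\ell-1}-1/2)$. By induction,

$$X_v-\bar X=h_\ell\big(\tfrac12-|\omega_{v'}t|_{\mathbb Z}-|\omega_{v''}t|_{\mathbb Z}\big)+O(h_\ell/q).$$

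The sum of the two distances lies in $[\phi,1-\phi]$. It attains the endpoints when $\omega_{v'}t\equiv0$ and $\omega_{v'}t\equiv1/2$. This gives (a) and (b).

**Upper estimate in (7).** Consider an interval on which $Q_v>E+2e+1$. By (a) and rule 2, $v^\pm$ is played only if $\pm(y_v-\bar X)>1$. Each such move reduces $|y_v-\bar X|$ by one. So there are $O(h_\ell)$ such moves, and together they add $O(h_\ell/\Lambda^2)\le e$ to $Q_v$. Apart from them, $Q_v-E$ falls by at least $h_\ell/(2\tau_\ell)$ per round. An initial interval of this kind therefore ends within $O(\tau_\ell)$ rounds. On later ones, $Q_v-E=O(e)$.

**Lower estimate in (7).** Divide time into blocks of length $2\tau_{\ell-1}$. Apart from pump moves, $Q_v-E$ loses at most $7e/\Lambda^2$ in a block.

If $Q_v\le E-10e$ throughout a block, then (b) and rule 2 force $y_v-\bar X$ to reach both $8e$ and $-8e$. This takes at least $16e$ moves, so $Q_v-E$ gains at least $9e/\Lambda^2$. Any other block ends with $Q_v-E\ge-11e$. Hence after $O(q\Lambda^2)$ blocks, which is $O(\tau_\ell)$ rounds, we always have $Q_v-E\ge-12e$. □

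**Lemma 5.4.** *The bounds on $M$ and $\rho$ in (I) hold at the next time.*

*Proof.* **Upper bound.** By rule 3 and Lemma 5.3, the sink is played only if $M\le\rho=O(M_0)$. The starter is played positively only if

$$(\chi+W^2)M\le2W^2\theta t+2W.$$

Since $\theta t=M_0t/t_1$ and $\chi\ge\frac12W^{t/(4t_1)}$, this also implies $M=O(M_0)$. Starter moves alternate in sign, and nothing else raises $M$. So $M=O(M_0)$, with a constant independent of $C_0$.

**Early times.** Let $t_2>t_1$ be the last time with $\chi\le W^2$. For $t\le t_2$, working scores are at most $4W^2M$, while the starter has absolute score at least $W^2\theta t$. So the starter or the sink is played whenever $M<\theta t/4$. By induction, and because of the first move,

$$M\ge\max\{\theta t/4-2\xi,\ 1-\xi t\}\ge\xi.$$

The last inequality uses $\theta\ge24\xi^2$. For $t\le t_1$ we have $w\le2W$, so $\rho\ge W\xi/2\ge qM_0$. For $t_1<t\le t_2$ we get $M\ge M_0/5$.

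**Later times.** After $t_2$ we have $\rho\le3M$. By (4) and (7),

$$X_d=h\big(\tfrac12-|t/\tau_s|_{\mathbb Z}\big)+O(h/q).$$

Divide the remaining time into windows of length $2\tau_s$. Suppose that $M\le M_0$ throughout a window. Rule 3 keeps $y_d$ within $3h/100+h/q$ of $X_d$ at idle times, so $y_d$ varies by at least $h/3$. The sink is then played at least $h/(3\kappa)>2\tau_s\xi$ times, and $M$ increases over the window.

Any other window ends with $M\ge M_0-2\tau_s\xi$. So every window starts with $M\ge M_0/5$. Within a window, $M$ loses at most $2\tau_s\xi=o(M_0)$. □

*Proof of Theorem 4.1.* Section 4.1 covers $\eta\ge\eta_0$. For $\eta<\eta_0$, the lemmas establish (I) up to time $T$, so no probe is played. The two loaded groups of coordinate $i$ have residuals $\gamma t\pm\zeta r_i/\kappa$. Hence $\mathrm{err}_t\ge\gamma$.

By the minimality of $q$, the number $Z=\eta q^{s^2-2s-1}$ is bounded in terms of $s$ and $\delta$. Therefore

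$$\gamma=\Omega\big(q^{-s^2-59s-1}\big),\qquad k=O(q^{16s}),\qquad W=q^{O(1)}.$$

For $s$ large in terms of $\epsilon$, this gives $\gamma\ge c\bar\eta^{1+\epsilon}$ and $k\le C\bar\eta^{-\epsilon}$. The construction has $O(KSTW^2)$ columns before padding, and $O(K+S\ln n)$ rows. □

## 6. CONSEQUENCES FOR THE CONVERGENCE RATE

**Corollary 6.1.** *For $\delta,\epsilon\in(0,1/2)$ there are $c,C>0$ such that the following holds whenever $T\ge C$ and $T^C\le n\le e^{T/4}$. Each instance below is noiseless and $(3T,\delta)$-RIP, with $k\le T+2$ and $m\le CT\ln n$.*

*(i) For the step size $\eta=\ln\big(1+\sqrt{2\ln(2n)/T}\big)$ of [1], there is an instance on which every tie-breaking gives*

$$\mathrm{err}_T\ge\frac19\sqrt{\frac{\ln n}{T}},\qquad\|\hat\alpha-\alpha^*\|_2^2\ge\frac1{27}\sqrt{\frac{\ln n}{T}}.$$

*(ii) For every $\eta>0$, there is an instance on which the prescribed first move gives*

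$$\mathrm{err}_T\ge c\left(\frac{\ln n}{T}\right)^{1/2+\epsilon}.$$

*Proof.* Take $S=3T$. In (i) we have $\eta\le2\sqrt{\ln n/T}\le1$, so Theorem 3.1 applies. In (ii), use Theorem 3.1 if $\eta\le\sqrt{\ln n/T}$, and Theorem 4.1 otherwise. □

## 7. CONCLUSIONS

We showed that both noiseless guarantees of the MUSE are tight over RIP matrices. Given a prescribed first move, no fixed step size improves the exponent of its measurement error. The $1/T$ behavior observed in [1] therefore does not follow from the restricted isometry property, exact sparsity and the absence of noise.

Our instances are built for a given step size, and their entries are not independent. We leave open the rate on i.i.d. Bernoulli matrices, the effect of step sizes that change during a run, and the removal of $\epsilon$ from Theorem 4.1.
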